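# Universality of randomized parameter sharing for model-compression in deep clipped-ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized parameter sharing (RPS) reads every weight of a network from one small array, at a hashed location and with a random sign. Experiments suggest that it has more capacity than pruning, but the supporting comparison theorem covers only linear models and random pruning. We prove that RPS is a universal compression method for deep fully connected networks with the clipped ReLU, exact arithmetic and an ideal random hash.

Suppose a program evaluates a Boolean function of $d$ bits in time $T$ and memory $S$, the program included. For every depth $L\gtrsim ST$, with probability $0.99$, an RPS network of width $w=\mathrm{poly}(d,\log L)$ can compute this function exactly. Its array takes $O(S\log w)+\mathrm{poly}(d,\log L)$ bits when repeated values are stored once, and its activations have $O(S\log w)$ bits. The result holds for both the HashedNet and the STABLE-RPS mapping, and the leading term is optimal up to the factor $\log w$.

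Pruning is not universal in this sense. We give a task on the real line that RPS solves to $99\%$ accuracy with $\mathrm{polylog}(T)$ bits, while every sparse network needs more than $T/2$ weights to do appreciably better than chance. On Boolean inputs, with polynomial memory, width and precision and up to exponential depth, RPS computes exactly PSPACE/poly, whereas pruning computes P/poly. These results concern representation and make no claim about gradient training.

## 1 Introduction

A basic question in model compression is: *how much is lost by fixing the compression pattern before seeing the task?* Informed pruning chooses its mask using the data, sometimes after many rounds of training (Frankle & Carbin, 2019). Randomized parameter sharing (RPS) chooses nothing. A random hash decides which weights are tied together, and another decides their signs (Chen et al., 2015; Desai et al., 2023).

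Desai & Shrivastava (2023) found that RPS nevertheless overtakes even lottery ticket rewinding at high compression, and they attributed this to a difference in capacity. Their theory treats linear models, where it separates RPS from random pruning through the variance of a norm estimate. It leaves open whether a random hash can compete with the best mask in a nonlinear network.

There is reason to expect that it cannot. When the array is much smaller than the depth, it has too few bits to be tailored to the individual layers. Each layer is then a random matrix with independent signs, and the array controls little beyond the distribution of its entries. Deep networks of this kind are usually seen to forget or scramble their input (Poole et al., 2016; Mozeika et al., 2020).

We show that the distribution is enough, provided the activation saturates. For the clipped ReLU, there is a weight distribution with finitely many values under which each random layer performs one exact step of a universal computer. With high probability it does so for exponentially many layers. An RPS network can therefore run the decoder of any other compression scheme.

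We make the following contributions. All of them assume the clipped ReLU, exact arithmetic and an ideal hash.

- **Universality.** A narrow and sufficiently deep RPS network matches the memory footprint of any algorithm for a Boolean function. The overhead is a factor $\log w$ and an additive term polynomial in the input length and the logarithm of the depth (Theorem 1).
- **Optimality.** The leading term cannot be improved by more than this factor, and the width must grow with the logarithm of the depth (Theorem 2).
- **Separation from pruning.** On a task with real inputs, fixed before the hash is drawn, RPS uses exponentially less memory than any sparse network of any architecture (Theorem 3).
- **Exact capacity.** With polynomial memory, width and precision, and up to exponential depth, RPS computes exactly PSPACE/poly (Theorem 4).

## 2 Background

### 2.1 Parameter sharing based methods

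Let $\sigma(z)=\min(\max(z,0),1)$. This is ReLU6 after a rescaling of inputs, activations and biases. We use a fully connected network with $d$ inputs, $L$ hidden layers of width $w$, and one output neuron, which forms layer $L+1$. Every neuron applies $\sigma$.

A bias is treated as a weight on the constant input $1$. The weights of one neuron form its *row*. We number all weights layer by layer and row by row.

Given an array $\psi$ with $m$ locations, weight $i$ is
$$\theta[i]=g(i)\,\psi[h(i)].$$
The signs $g(i)\in\{\pm1\}$ are independent and uniform, and are independent of $h$. We consider two mappings.

- **Element-wise** (HashedNet): the locations $h(i)$ are independent and uniform.
- **STABLE-RPS** (Desai & Shrivastava, 2023): $h(i)=\big(u(\lfloor i/m\rfloor)+i\big)\bmod m$, with independent uniform offsets $u(\cdot)$.

Sharing is global, and there are no free biases, scale factors or normalization parameters. The hash does not depend on the task and is not charged to the model.

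We count memory in bits, so nothing can be hidden in the digits of a real number. Entries of $\psi$ are dyadic rationals. We write each distinct entry once in binary, and then write for each location the index of its entry. The length of this encoding is $\mathrm{mem}(\psi)$. At most $2^{B+1}$ arrays have $\mathrm{mem}(\psi)\le B$. Logarithms are to base 2.

### 2.2 Pruning and other methods

A pruned network is a feedforward network with few nonzero weights. We let its architecture and mask depend arbitrarily on the task, so our comparisons apply to every pruning strategy.

To cover other methods as well, fix a one-tape Turing machine $U$, for example a universal one. A function $f:\{0,1\}^d\to\{0,1\}$ *has footprint $S$ and time $T$* if there is a string $p$ such that, for every $x$, the machine started on $\triangleright xp$ decides $f(x)$ within $S$ cells and $T$ steps. The string $p$ can describe a sparse, quantized, low-rank or entropy-coded model. The footprint includes both $p$ and the working memory.

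### 2.3 Earlier theory

Lin et al. (2019) prove approximation bounds for sketched networks on low-dimensional inputs, and local recovery for HashedNets with one hidden layer.

Much more is known when the sharing pattern is *designed*. Siegelmann & Sontag (1995) simulate Turing machines with a recurrent clipped-ReLU network. We borrow their idea of storing a string in the digits of one activation (see also Moore, 1990). Zhang et al. (2023) and Zhang (2026) give approximation rates for repeated blocks and for optimized affine sharing. Recent work relates looped networks to Kolmogorov complexity (Musat, 2026) and bounds their coefficient storage (arXiv:2612.29078). In these constructions the designer decides where each shared value goes. In RPS the hash decides.

Random networks can also be programmed through masks, normalization parameters or biases (Malach et al., 2020; Giannou et al., 2023; Williams et al., 2024). These methods spend task-dependent bits in every layer, whereas the array here can be exponentially smaller than the depth. Carrying a signal on many randomly connected wires goes back to von Neumann (1956), although his gates are prescribed and ours are random.

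## 3 Universality of RPS

**Theorem 1 (RPS matches any memory footprint).** *There is a constant $C$, depending only on $U$, with the following property. Let $f:\{0,1\}^d\to\{0,1\}$ have footprint $S$ and time $T$. Let $0<\delta\le1/2$ and*
$$L\ge (S+1)(T+1)+3,\qquad w\ge\big(d+\log(L/\delta)\big)^C,\qquad m\ge w^5/\delta .$$
*Under either mapping, with probability at least $1-\delta$ over $(h,g)$, there is an array $\psi$ for which the network outputs exactly $f(x)$ for every $x\in\{0,1\}^d$, and*
$$\mathrm{mem}(\psi)\le C\,(S\log w+m\log m).$$
*All activations have at most $CS\log w$ binary digits.*

The proof is in Appendices A and B.

**Interpretation:** For constant $\delta$ and the smallest allowed $w$ and $m$, the memory is
$$O\big(S\log(d+\log L)\big)+\mathrm{poly}(d,\log L).$$
Writing every entry of $\psi$ in full costs at most a further factor $m=\mathrm{poly}(d,\log L)$.

The depth, and hence the compression ratio, can be exponential in a power of $m$. By contrast, pruning the same network to $L$ weights empties a layer and leaves a constant function.

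The proof also gives a post-training procedure. The array is sampled in time $\mathrm{poly}(S,m)$, without reading the hash of layers $3,\dots,L-1$.

**Why can a random layer compute?** We encode the whole configuration of the machine as one number $X\in(1/2,1)$. Most neurons are saturated at $0$ or $1$. A few, the *carriers*, hold exactly $X$.

About half of the array equals a large gain $G$. A small part holds offsets $b_\rho$, one for each transition $\rho$ of the machine. If the signs in a row happen to cancel suitably, that neuron computes the next configuration $X'=k_\rho GX+b_\rho$.

Three things must then be arranged.

1. **Every other signed combination must saturate**, since a wrong value could spread as readily as the right one. Generic constants do not suffice, because the leading digits of $X$ are a state part plus a symbol part, and these sums satisfy linear relations. The integers $k_\rho$ make each such relation require more offsets than any row contains (Lemma 1).
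2. **The carriers must never die out.** The same array is used in every layer, so the activations are correlated with the weights they meet next. We show that the fresh signs make the saturation pattern too close to uniform for this correlation to matter (Lemma 3).
3. **The entries that load the input must be harmless elsewhere.** We split each of them into many huge pieces, which cancel only when all their signs agree.

## 4 Optimality of RPS

Fix the architecture, the mapping and $m$. Say that $f$ is *representable in $B$ bits* if, with probability at least $1/2$ over the hash, some $\psi$ with $\mathrm{mem}(\psi)\le B$ computes $f$ exactly.

**Theorem 2 (Lower bounds).**

1. *At most $2^{B+2}$ functions $\{0,1\}^d\to\{0,1\}$ are representable in $B$ bits.*
2. *If a nonconstant function is representable in $B$ bits, then $w\ge\frac12\log\frac{L}{B+2}$.*

The proof is in Appendix C.1.

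**Interpretation:** With a lookup table, every function has footprint $S=O(2^d)$ and time $2^{O(d)}$. Theorem 1 then gives $O(S\log\log S)$ bits, while part 1 shows that some function needs $2^d-2$ bits. Part 2 shows that the dependence of the width on $\log L$ cannot be removed.

## 5 Parameter sharing vs. pruning

**RPS matches every mask.** Consider a pruned ReLU classifier on $\{0,1\}^d$ with $s\ge d$ nonzero weights, evaluated in $b$-bit fixed-point arithmetic. Its weights and their positions take $O(s(b+\log s))$ bits. A fixed machine evaluates it in that much space and in polynomial time.

By Theorem 1, with probability $0.99$, an RPS network of depth $\mathrm{poly}(s,b)$ reproduces this classifier using
$$O\Big(s(b+\log s)\,\log\big(d+\log(sb)\big)\Big)+\mathrm{poly}\big(d,\log(sb)\big)$$
bits. The RPS network has its own narrow and deep architecture.

**No mask matches RPS.** The converse fails by an exponential margin, even when all entries of the array are short.

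**Theorem 3 (Exponential separation).** *For every integer $T\ge2$ and $0<\delta\le1/2$, there are $2^T$ labeled points on the real line with the following properties.*

1. *There are $w=\mathrm{polylog}(T/\delta)$ and $m=\mathrm{polylog}(T/\delta)/\delta$ such that, at depth $L=T+3$ and under either mapping, with probability at least $1-\delta$ some array misclassifies at most a $\delta$ fraction of the points. Each entry of this array has $\mathrm{polylog}(T/\delta)$ bits.*
2. *Every feedforward network with ReLU, clipped-ReLU or linear neurons and at most $T/2$ nonzero real weights, thresholded at its output, misclassifies at least a $\frac12-(\sqrt3/2)^T$ fraction.*

The proof is in Appendix C.2. Part 2 uses the counting argument of Telgarsky (2015).

**The capacity of RPS.** Call a family $f_d:\{0,1\}^d\to\{0,1\}$ *shareable* if there are $w,m,B\le\mathrm{poly}(d)$ and $L\le2^{\mathrm{poly}(d)}$ such that $f_d$ is representable in $B$ bits by arrays under which all activations are multiples of $2^{-B}$.

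**Theorem 4 (Exact capacity).** *Under either mapping, the shareable families are exactly those in $\mathrm{PSPACE/poly}$.*

The proof is in Appendix C.3.

**Interpretation:** Pruned networks with polynomially many weights of polynomially many bits compute exactly $\mathrm{P/poly}$, since they simulate Boolean gates and can be evaluated in polynomial time. On Boolean inputs, polynomial-memory RPS therefore contains polynomial-memory pruning. The containment is strict if and only if $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 6 Discussion and Conclusion

In deep clipped-ReLU networks, choosing the sharing pattern at random costs little memory compared with any method that knows the task. The advantage over pruning has a simple source. Pruning removes computation along with memory, while sharing keeps the computation. Our results show that this computation remains usable when its wiring and signs are random.

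The construction pays in depth and in the precision of activations, and its constants are large. It establishes a capacity advantage, but it does not explain the accuracy of any particular trained vision model. Three questions remain open: whether a similar result holds for the unclipped ReLU, whether it holds with short activations, and whether training can find arrays of this kind.

## Appendix A. Theory: Construction of the array

### A.1 Queue machines

A *queue machine* has states $Q=\{0,\dots,|Q|-1\}$, some of them accepting, and an alphabet $\Gamma\supseteq\{0,1\}$. In state $q$ with front symbol $\gamma$, it applies the transition $\rho=(q,\gamma)$. This deletes $\gamma$, appends a symbol $\gamma'_\rho$ and enters a state $q'_\rho$. We require that
$$\text{for each fixed } q,\text{ the states } q'_{(q,\gamma)},\ \gamma\in\Gamma,\text{ are distinct.}\tag{1}$$

The machine $U$ is converted in the standard way. Write each configuration of $U$ as $S$ symbols, with the state attached to the scanned cell, and let a halting configuration repeat. Concatenate the configurations, each followed by $\#$, into a stream $\alpha_1\alpha_2\dots$, and put $\alpha_0=\alpha_{-1}=\#$. Then $\alpha_{t+S}$ is a fixed function of $\alpha_{t-2},\alpha_{t-1},\alpha_t$.

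The queue starts as $\alpha_1\dots\alpha_S$, with $x_i$ in position $i+1$. At step $t$ the machine reads $\alpha_t$ and appends $\alpha_{t+S}$. Its state holds the last two symbols read, which gives (1). The state also holds a flag, raised permanently when the accepting state of $U$ is read. The accepting states are those with the flag raised.

After $(S+1)(T+1)$ or more steps, the state is accepting exactly when $f(x)=1$. The sets $Q$ and $\Gamma$ depend only on $U$.

### A.2 Constants and codes

Put $K=|Q||\Gamma|$ and $W=w+1$. Implied constants and the positive constants $c_i$ depend only on the queue machine.

Let $r$ be the largest power of two not exceeding $w^{1/(300|Q|)}$, and let $R=r^2$. By taking $C$ large, we may assume that $w$ exceeds any given constant and that
$$r\ge2\big(d+\log(L/\delta)\big),\qquad 2^{r/2}\ge w^4.\tag{2}$$
For $\rho=(q,\gamma)$ define
$$k_\rho=R^{|Q|+q'_\rho-q}.$$
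These are even integers with $R\le k_\rho$ and $Rk_\rho\le w^{1/75}$. In particular, $4k_\rho^2\le w^{0.03}$.

Introduce variables $\tau_q$ for $q\in Q$ and $\beta_\gamma$ for $\gamma\in\Gamma$, and write $t_{(q,\gamma)}=\tau_q+R^q\beta_\gamma$. Consider all polynomials
$$\Phi=N+Pt_\pi-\sum_\rho k_\rho t_\rho\,(N_\rho+P_\rho t_\pi),\tag{3}$$
where $\pi\in Q\times\Gamma$ and $N,P,N_\rho,P_\rho$ are integers of absolute value at most $8W$. There are at most $K(17W)^{2K+2}$ of them, each of degree at most 2.

For a power of two $M$, choose the variables independently and uniformly among the multiples of $1/M$ in these intervals:

- $\tau_q\in[0.52,0.58]$ if $q$ is not accepting;
- $\tau_q\in[0.72,0.78]$ if $q$ is accepting;
- $\beta_\gamma\in(0,1/(100w)]$.

For $M\ge200w$, each interval contains at least $M/(200w)$ choices. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most 2 vanishes with probability at most $400w/M$. So for some $M=w^{O(1)}$ we can fix values at which neither $\beta_1-\beta_0$ nor any nonzero polynomial (3) vanishes. Since the coefficients are integers,
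$$\Phi\not\equiv0\ \Longrightarrow\ |\Phi|\ge M^{-2}.\tag{4}$$

Let $G$ be the least power of two with $G\ge11WM^2$, and let $D=R^{|Q|}G$. The *code* of the configuration $(q;\gamma_1\dots\gamma_S)$ is
$$X=\tau_q+R^q\sum_{i=1}^S\beta_{\gamma_i}D^{-(i-1)}.\tag{5}$$
It lies in $[0.72,0.80]$ if $q$ is accepting, and in $[0.52,0.60]$ otherwise. For its transition $\pi=(q,\gamma_1)$ we have $|X-t_\pi|\le1/G$.

The code of the initial configuration is an affine function of the input, $\xi_0+\sum_{i=1}^d\xi_ix_i$, with all $|\xi_i|\le1$. The number $\xi_0$ has $O(S\log w)$ bits, and each other $\xi_i$ has $O(d\log w)$ bits.

### A.3 Words

Up to sign, each entry of $\psi$ will be one of the following *words*.

**Gain words.** These are $0,G,5G,7G,8G$.

**Transition words.** For each $\rho$, let
$$b_\rho=o_\rho-k_\rho Gt_\rho,\qquad o_\rho=\tau_{q'_\rho}+R^{q'_\rho}\beta_{\gamma'_\rho}D^{-(S-1)}\in(0,1).$$
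If $X$ is a code with transition $\pi$, then by (5) the code of the next configuration is
$$X'=k_\pi G(X-t_\pi)+o_\pi=k_\pi GX+b_\pi.\tag{6}$$

**Key words.** Let $H$ be the least power of two with $H\ge16W^2GM^2$. For $0\le i\le d$, define
$$z_{i,j}=H^{ir+j}\quad(1\le j<r),\qquad z_{i,r}=\xi_i-\sum_{j<r}z_{i,j}.$$
Thus $\sum_{j=1}^rz_{i,j}=\xi_i$.

### A.4 The array

Put $J=\lceil w^{0.9}\rceil$. We prescribe the following *reserved* rows. Any weight of a reserved row that is not mentioned is zero.

- **All of layer 1.** For each $i$, there are $r$ neurons computing $\sigma(Gx_i)=x_i$. The other neurons have bias $G$ and output $1$. We regard $r$ of them as copies of $x_0=1$.
- **The first $\lceil w^{0.03}\rceil$ rows of layer 2.** Each puts weight $z_{i,j}$ on the $j$-th copy of $x_i$, for all $i$ and $j$. It therefore outputs the initial code.
- **The last $2J$ rows of layer $L$.** For each of the first $J$ activations $a_j$ of layer $L-1$, two neurons compute $\sigma(8Ga_j-5G)$ and $\sigma(8Ga_j-7G)$.
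- **The output row.** It puts weight $G$ on the first neuron of each such pair and $-G$ on the second.

The difference of a pair is $1$ if $a_j$ is an accepting code. It is $0$ if $a_j$ is $0$, $1$ or a non-accepting code.

There are at most $3JW\le W^2$ reserved weights. Their locations are *reserved*, and all other locations are *free*. When the reserved weights have distinct locations, we realize them by setting $\psi[h(i)]=g(i)\theta[i]$.

Each free location independently receives
$$G\ \text{ with probability }\tfrac12,\qquad \text{each } b_\rho\ \text{ with probability }\tfrac1w,\qquad 0\ \text{ otherwise.}\tag{7}$$

The $K$ transition words and $z_{0,r}$ have $O((S+dr)\log w)$ bits each. The other $O(dr)$ words have $O(dr\log w)$ bits each, and $(dr)^2\log w\le w$. Hence $\mathrm{mem}(\psi)=O(S\log w+m\log m)$ for every outcome.

## Appendix B. Theory: Proof of Theorem 1

### B.1 Wrong combinations saturate

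Consider a neuron whose weights are signed words. Let $y_{i,j}$ be the signed sum of the inputs that it multiplies by $\pm z_{i,j}$. The neuron *opens a key* if $y_{i,1}=\dots=y_{i,r}\ne0$ for some $i$.

**Lemma 1.** *Let $X$ be a code with successor $X'$. Suppose a neuron has at most $W$ inputs, all in $\{0,1,X\}$, and its weights are signed words. Suppose also that fewer than $R$ of its weights are transition words and that it opens no key. Then its output lies in $\{0,1,X'\}$. If at most $r$ inputs equal $X$, its output lies in $\{0,1\}$.*

*Proof.* Let $Z$ be the preactivation and $\pi$ the transition of $X$. Whenever $|Z|\ge1$, the output is $0$ or $1$.

The key words contribute
$$\sum_i\sum_{j<r}H^{ir+j}(y_{i,j}-y_{i,r})+\sum_i\xi_iy_{i,r}$$
to $Z$. Each difference has the form $N+PX$ with integers satisfying $|N|+|P|\le W$. If a difference is nonzero, then (4) applied to $N+Pt_\pi$ shows that its absolute value is at least $M^{-2}-W/G\ge M^{-2}/2$.

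Suppose some difference is nonzero, and let $H^a$ be the largest power with a nonzero coefficient. That term has absolute value at least $8W^2GH^{a-1}$. The lower powers total at most $2WH^{a-1}$. Gain and transition words have absolute value at most $wG$, so all remaining terms of $Z$ total at most $2W^2G$. Hence $|Z|\ge1$.

Otherwise all differences vanish. Since no key is opened, every $y_{i,j}$ is zero, and
$$Z=G(N+PX)+\sum_\rho b_\rho(N_\rho+P_\rho X)$$
for integers with $|N|+|P|\le8W$ and $\sum_\rho(|N_\rho|+|P_\rho|)<R$. With $\Phi$ as in (3),
$$Z-G\Phi=G(X-t_\pi)\Big(P-\sum_\rho k_\rho t_\rho P_\rho\Big)+\sum_\rho o_\rho(N_\rho+P_\rho X).$$
The right side has absolute value at most $8W+R\max_\rho k_\rho+R\le10W$. If $\Phi\not\equiv0$, then (4) gives $|Z|\ge11W-10W\ge1$.

It remains to treat $\Phi\equiv0$. Separating the terms of degree 0, 2 and 1 gives
$$N=0,\qquad \sum_\rho k_\rho P_\rho t_\rho\equiv0,\qquad \sum_\rho k_\rho N_\rho t_\rho\equiv Pt_\pi.\tag{8}$$
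By (1), for fixed $q$ the numbers $k_{(q,\gamma)}$ are distinct powers of $R$. So a relation $\sum_\gamma k_{(q,\gamma)}a_\gamma=0$ with integers $|a_\gamma|<R$ forces all $a_\gamma=0$. Write $\pi=(q_0,\gamma_0)$ and compare coefficients in (8).

- The coefficients of the $\tau_q$ in the second identity give $P_\rho=0$ for all $\rho$.
- For $q\ne q_0$, the coefficient of $\tau_q$ in the third identity gives $N_{(q,\gamma)}=0$ for all $\gamma$.
- For $\gamma\ne\gamma_0$, the coefficient of $\beta_\gamma$ in the third identity then gives $N_{(q_0,\gamma)}=0$.

What remains is $P=k_\pi N_\pi$. By (6), $Z=N_\pi X'$. Since $1/2<X'<1$, the output is $0$, $X'$ or $1$.

Finally, if at most $r$ inputs equal $X$, then $|P|\le8r<R\le k_\pi$. This forces $N_\pi=0$. ∎

### B.2 Properties of the two mappings

A row in layers $2,\dots,L-1$ is *regular* if its $W$ locations are distinct and free.

**Lemma 2.** *Under either mapping, the following hold with probability at least $1-\delta/2$.*

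- **(M1)** *The weights of layers $1,2,L-2,L-1,L,L+1$ have pairwise distinct locations.*
- **(M2)** *No row uses one location $r$ or more times.*
- **(M3)** *In each of the layers $2,\dots,L-1$, at most $w^{0.92}$ rows are not regular, and some $w/3$ or more regular rows have pairwise disjoint locations.*

*Proof.* Under either mapping, two given weights collide with probability at most $1/m$. Property (M1) involves at most $6W^2$ weights, so it fails with probability at most $18W^4/m\le\delta/4$.

*Element-wise mapping.* A row violates (M2) with probability at most $\binom Wr m^{1-r}\le2^{-r}$.

For (M3), expose the reserved locations first, and then the unreserved rows of a layer in order. Call such a row spoiled if one of its weights lands on a reserved location or on a location used earlier in the layer. Given the past, this has probability at most $2W^3/m$. So $r$ or more rows are spoiled with probability at most $(2wW^3/m)^r\le2^{-r}$.

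The unreserved rows that are not spoiled are regular and pairwise disjoint. By (2), a union bound over all rows and layers costs at most $\delta/4$.

*STABLE-RPS mapping.* Here (M2) and (M3) always hold. A layer has at most $m$ weights, so it splits into at most two pieces, each mapped injectively by a cyclic shift. This gives (M2).

The reserved weights form two runs of consecutive indices. Their locations therefore form at most four cyclic arcs, of total length at most $3JW$. Within one piece of a layer, these arcs pull back to at most eight runs, which meet at most $3J+16$ rows. At most one row straddles the two pieces.

So at most $6J+33\le w^{0.92}$ rows are not regular. One piece contains at least $(w-1)/2$ complete rows, and its regular rows give (M3). ∎

### B.3 The carriers survive

For $\ell\ge2$, let $X_\ell$ be the code after $\ell-2$ steps of the queue machine on input $x$. Layer $\ell$ is *clean* if all its activations lie in $\{0,1,X_\ell\}$.

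**Lemma 3.** *Fix $h$ satisfying (M1)–(M3), and fix $x$. With probability at least $1-w^3L2^{-r}$ over $g$ and the free entries of $\psi$, layers $2,\dots,L$ are clean and one of the first $J$ activations of layer $L-1$ equals $X_{L-1}$.*

*Proof.* Condition on the signs of the reserved weights. All other signs are then independent of each other and of $\psi$.

**Step 1: All layers are clean.** An unreserved row uses at most $W$ free locations. The probability that $r$ or more of them hold transition words is at most $(2K)^r/r!\le2^{-r}$. Reserved locations hold no transition words. Outside this event, (M2) shows that the row has at most $(r-1)^2<R$ transition weights.

Given $\psi$ and the previous layer, the sums $y_{i,1},\dots,y_{i,r}$ of an unreserved row are independent and symmetric. A symmetric variable takes any given nonzero value with probability at most $1/2$. So the row opens a key with probability at most $(d+1)2^{1-r}$.

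Except with probability $w^2L2^{-r}$, neither failure occurs in any unreserved row. The last assertion of Lemma 1 then shows that the unreserved neurons of layer 2 output $0$ or $1$. Hence layer 2 is clean, and Lemma 1 gives the later layers by induction. The reserved neurons of layer $L$ output $0$ or $1$ by construction.

**Step 2: A fixed pattern suits the next layer.** For $2\le\ell\le L-2$, let $E_\ell$ be the number of rows of layer $\ell$ that are not regular, and put $V_\ell=E_\ell+w^{0.6}$.

For $\ell<L-2$, let $I_{\ell+1}$ be the set of disjoint regular rows of layer $\ell+1$ given by (M3). Let $I_{L-1}$ be the first $J$ rows of layer $L-1$. By (M1), these rows are also regular and disjoint, and $E_{L-2}=0$.

Thus either $V_\ell\le2w^{0.92}$ and $|I_{\ell+1}|\ge w/3$, or $V_\ell=w^{0.6}$ and $|I_{\ell+1}|\ge w^{0.9}$. In both cases,
$$|I_{\ell+1}|\ge w^{0.9},\qquad V_\ell\log w=o(|I_{\ell+1}|),\qquad \frac{|I_{\ell+1}|}{\sqrt{wV_\ell}}\ge\frac{w^{0.04}}5.\tag{9}$$

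The *pattern* of a layer is the vector in $\{0,1,*\}^w$ obtained by replacing each activation in $(0,1)$ with a star. A pattern $v$ is *admissible* for layer $\ell$ if it has at least $w/4$ ones and between $w^{0.03}$ and $V_\ell$ stars.

Let $\pi$ be the transition of $X_\ell$, and count the bias as a weight on a one. A row in $I_{\ell+1}$ is *eligible* for $v$ if, ignoring signs:

- it has exactly one transition word, which is $b_\pi$ and sits on a one;
- it has an even number of words $G$ on ones;
- the number of its words $G$ on stars is even and at least $k_\pi^2$.

Put $c_1=e^{-2K}/40$. The pattern $v$ is *fit* if:

- **(a)** every regular row of layer $\ell+1$ has at least $w/16$ words $G$ on ones;
- **(b)** at least $c_1|I_{\ell+1}|$ rows are eligible.

For fixed $v$, fitness depends only on the free entries of $\psi$.

Fix an admissible $v$. By (7) and Chernoff's bound, (a) fails with probability at most $we^{-w/64}$.

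A row in $I_{\ell+1}$ meets the first eligibility condition with probability at least
$$\frac w4\cdot\frac1w\Big(1-\frac Kw\Big)^w\ge\frac{e^{-2K}}4.$$
Given the position of its transition word, its other entries are independent and equal $G$ with probability $\frac12+o(1)$. There are at least $w^{0.03}\ge4k_\pi^2$ stars, so the other two conditions hold with probability $\frac14+o(1)\ge\frac15$.

Each row is thus eligible with probability at least $2c_1$. These events are independent, because the rows have disjoint locations. Chernoff's bound gives
$$\Pr_\psi[v\text{ is not fit}]\le e^{-c_2|I_{\ell+1}|}.\tag{10}$$

**Step 3: The realized pattern suits the next layer.** Let $\mathcal G_1$ be the event that the pattern of layer 1 satisfies (a). That pattern is deterministic and has at least $w/4$ ones, so $\mathcal G_1$ fails with probability at most $we^{-w/64}\le2^{-r}$. For $2\le\ell\le L-2$, let $\mathcal G_\ell$ be the event that the pattern of layer $\ell$ is admissible and fit.

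Condition on $\psi$ and on the signs before layer $\ell$, and suppose that $\mathcal G_{\ell-1}$ holds. The neurons of layer $\ell$ are then independent.

The preactivation $Z$ of a regular row is symmetric. By (a), it contains $G$ times a sum of at least $w/16$ independent signs. Given the other signs, at most one value of this sum puts $Z$ in $(-1,1)$. Therefore $\Pr[|Z|<1]\le4/\sqrt w$, and the activation $a$ satisfies
$$\frac12-\frac2{\sqrt w}\le\Pr[a=1]\le\frac12,\qquad \Pr[a=0]\le\frac12+\frac2{\sqrt w},\qquad \Pr[0<a<1]\le\frac2{\sqrt w}.\tag{11}$$

By Hoeffding's inequality, layer $\ell$ has at least $w/4$ ones and at most $V_\ell$ stars, except with probability $2e^{-w^{0.2}}\le2^{-r}$.

Also by (11), each particular pattern has conditional probability at most
$$\Big(\frac12+\frac2{\sqrt w}\Big)^{w-E_\ell}\le2^{-w+E_\ell}e^{4\sqrt w}.$$
This bound is uniform in $\psi$. We may therefore sum it over the admissible patterns that are unfit for $\psi$, and then average over $\psi$. There are at most $2^wW^{V_\ell}$ admissible patterns, so (10) and (9) give
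$$\Pr\big[\mathcal G_{\ell-1}\text{ holds and layer }\ell\text{ is admissible but not fit}\big]\le2^{E_\ell}e^{4\sqrt w}\,W^{V_\ell}\,e^{-c_2|I_{\ell+1}|}\le2^{-r}.$$

**Step 4: Enough carriers are produced.** Layer 2 has at least $w^{0.03}$ stars, from its reserved rows. For $2\le\ell\le L-2$, condition on $\psi$ and on the signs through layer $\ell$. Suppose that layer $\ell$ is clean and that $\mathcal G_\ell$ holds.

By (6), an eligible row outputs $X_{\ell+1}$ whenever three independent events occur:

- the sign of $b_\pi$ is positive;
- the signs of its words $G$ on ones sum to $0$;
- the signs of its words $G$ on stars sum to $k_\pi$.

By Stirling's formula, a sum of $\nu$ independent signs equals $k$ with probability $\Omega(1/\sqrt{\nu+1})$ when $\nu\ge k^2$ and $\nu\equiv k\pmod2$. So the eligible rows succeed independently, each with probability at least $c_3/\sqrt{wV_\ell}$.

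By (b) and (9), the expected number of successes is $\Omega(w^{0.04})$. Chernoff's bound gives at least $w^{0.03}$ carriers in $I_{\ell+1}$, except with probability $e^{-w^{0.03}}\le2^{-r}$.

**Conclusion.** Outside the failure events above, $\mathcal G_1,\dots,\mathcal G_{L-2}$ hold by induction. Step 4 with $\ell=L-2$ then gives a carrier in $I_{L-1}$. The total failure probability is at most $(w^2+4)L2^{-r}\le w^3L2^{-r}$. ∎

### B.4 Completing the proof

Apply Lemma 2, and then apply Lemma 3 to each of the $2^d$ inputs. By (2), the total failure probability is at most
$$\frac\delta2+2^dw^3L2^{-r}\le\frac\delta2+\delta w^32^{-r/2}\le\delta.$$

On the remaining event, for every $x$, the first $J$ activations of layer $L-1$ lie in $\{0,1,X_{L-1}\}$ and include $X_{L-1}$. Since $L-3\ge(S+1)(T+1)$, this code is accepting exactly when $f(x)=1$. The reserved rows of the last two layers therefore output $f(x)$.

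This probability is over $(h,g)$ and the free entries jointly. Hence the set of $(h,g)$ for which some such array works also has probability at least $1-\delta$.

The memory bound was shown in A.4. Every activation is $0$, $1$ or a code, and so has $O(S\log w)$ binary digits. ∎

## Appendix C. Theory: Lower bounds and comparison with pruning

### C.1 Proof of Theorem 2

**Part 1.** For each hash, arrays of memory at most $B$ compute at most $2^{B+1}$ functions. Each representable function is among these with probability at least $1/2$. Taking expectations shows that at most $2^{B+2}$ functions are representable.

**Part 2.** Fix $h$, $\psi$ and inputs $x,x'$ with $f(x)\ne f(x')$. Condition on the signs before some hidden layer.

All inputs to that layer are nonnegative. So the preactivations of a neuron at $x$ and at $x'$ are nondecreasing functions of the signs of its weights. By symmetry, each is nonpositive with probability at least $1/2$.

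Two decreasing events under a product measure are positively correlated (Harris, 1960). The neuron therefore outputs $0$ on both inputs with probability at least $1/4$, and the whole layer does so with probability at least $4^{-w}$.

If this happens in any layer, the outputs at $x$ and $x'$ agree. So $\psi$ computes $f$ with probability at most $\exp(-L4^{-w})$. A union bound over arrays gives $2^{B+1}\exp(-L4^{-w})\ge1/2$, and hence $L\le4^w(B+2)$. ∎

### C.2 Proof of Theorem 3

Use a queue machine with $Q=\Gamma=\{0,1\}$ and $q'_{(q,\gamma)}=\gamma$, in which state $1$ is accepting. This machine appends nothing.

Define codes by (5), summing over the current queue, and put $o_\rho=\tau_{q'_\rho}$. Equation (6) and Lemma 1 remain valid for every nonempty queue. Each transition word now has only $O(\log w)$ bits.

Take $d=1$, $L=T+3$, $w=\lceil(1+\log(L/\delta^2))^C\rceil$ and $m=\lceil w^5/\delta\rceil$, for a large absolute constant $C$. For $\gamma\in\{0,1\}^T$, let $X(\gamma)$ be the code of $(0;\gamma_1\dots\gamma_T0)$. The task consists of the points $X(\gamma)/G$ with labels $\gamma_T$. It does not depend on the hash.

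**Part 1.** Use the array of A.4 with $\xi_0=0$ and $\xi_1=1$. Every word has $O(r\log w)=\mathrm{polylog}(T/\delta)$ bits.

Layer 1 has $r$ activations equal to $X(\gamma)$, and its other activations are $1$. The reserved rows of layer 2 output $X_2=X(\gamma)$. The last assertion of Lemma 1 still applies to the other rows of layer 2, and the queue is nonempty through $X_{L-1}$. So the proof of Lemma 3 applies unchanged.

The state of $X_{L-1}$ is $\gamma_T$. Given (M1)–(M3), each point is therefore misclassified with probability at most $w^3L2^{-r}\le\delta^2/2$. By Markov's inequality, the misclassified fraction exceeds $\delta$ with probability at most $\delta/2$. Lemma 2 accounts for the remaining $\delta/2$.

**Part 2.** Up to an additive constant, $X(\gamma)=(\beta_1-\beta_0)\sum_{i\le T}\gamma_iD^{-(i-1)}$. This is strictly monotone in the binary number $\gamma_1\dots\gamma_T$, so the labels alternate along the line.

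A network with $s$ nonzero weights has at most $s$ nonconstant neurons. Process them in topological order, maintaining a partition of the line into intervals on which all processed neurons are affine. Each neuron splits each interval into at most three. After thresholding, the prediction is constant on each of at most $2\cdot3^s$ intervals.

An interval containing $k$ points has at least $(k-1)/2$ errors. The error fraction is therefore at least $\frac12-3^s/2^T$. For $s\le T/2$, this is at least $\frac12-(\sqrt3/2)^T$. ∎

### C.3 Proof of Theorem 4

A family in PSPACE/poly has footprint $S=\mathrm{poly}(d)$ and time $2^{O(S)}$ on a fixed machine, with the advice as $p$. Theorem 1 with $\delta=1/2$ shows that it is shareable.

For the converse we use a postselection argument in the style of Aaronson (2005). Let $f=f_d$ belong to a shareable family. Define $\mathrm{out}_\psi(x)$ to be the network's output if that output is Boolean and all activations are multiples of $2^{-B}$. Otherwise put $\mathrm{out}_\psi(x)=\bot$.

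There are at most $2^{B+1}$ arrays, so some fixed $\psi$ satisfies
$$\Pr_{h,g}\big[\mathrm{out}_\psi=f\text{ on all inputs}\big]\ge2^{-B-2}.$$

Start with $A=\emptyset$. While some $x$ satisfies
$$\Pr\big[\mathrm{out}_\psi(x)=f(x)\ \big|\ \mathrm{out}_\psi=f\text{ on }A\big]\le\tfrac12,$$
add it to $A$. Each addition at least halves the probability of agreement on $A$, and that probability never falls below $2^{-B-2}$. The process therefore stops with $|A|\le B+2$.

Take as advice $w$, $m$, $L$, $B$, $\psi$, $A$ and the values of $f$ on $A$. On input $x$, a probabilistic machine draws the hash one weight at a time. It propagates $x$ and all points of $A$ together, keeping only two layers, the current offset and counters. This takes polynomial space.

To draw a location or an offset, the machine draws $\lceil\log m\rceil$ bits and aborts if the result is at least $m$. It also aborts if it meets $\bot$ or a disagreement with $f$ on $A$. After an abort it outputs a fair coin. Otherwise it outputs $\mathrm{out}_\psi(x)$.

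Conditioned on valid draws, the hash has the correct distribution. By the choice of $A$, the machine outputs $f(x)$ with probability strictly above $1/2$, and it always halts.

Unbounded-error probabilistic space $s$ is contained in deterministic space $O(s^2)$ (Borodin et al., 1983). Hence the family lies in PSPACE/poly. ∎
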